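# Dense solvability of the perturbed minimal time problem with linear dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the perturbed minimal time problem for $\dot y\in Ay+U$, where $A$ generates a $C_0$-semigroup on a Banach space and $U$ is bounded, closed and convex, possibly without interior. Assume that the space is reflexive, or that $A$ generates a group and $U$ is weakly compact, or that $A=0$. We characterize the systems that have optimal trajectories from a dense set of feasible initial states for every lower semicontinuous terminal cost bounded below, or equivalently for every closed target. The criterion is a compactness property of extremals whose initial costates converge. For $A=0$ and the unit ball this is the Lau–Konyagin theorem. For a group on a Hilbert space with controls in a Hilbert ball, the criterion says that the system is normal or has compact reachable sets. It holds for the Schrödinger equation on a domain, controlled from any set of positive measure. It fails for the wave equation on a bounded domain, controlled from a nonempty open set that is not dense.

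**Keywords** Perturbed minimal time function · Fréchet subdifferential · Nonconvex target · Dense existence · Normal system

## 1 Introduction

Let $X$ be a real Banach space, let $A$ generate a $C_0$-semigroup $e^{tA}$ on $X$, and let $U\subset X$ be nonempty, bounded, closed and convex. The mild solutions of
$$\dot y(t)\in Ay(t)+U,\qquad y(0)=x, \tag{1.1}$$
fill at time $t$ the set $e^{tA}x+R(t)$, where
$$R(t):=\Big\{\int_0^te^{sA}u(s)\,ds:\ u:[0,t]\to U\text{ strongly measurable}\Big\}.$$
By a *cost* we mean a proper lower semicontinuous function $f:X\to\mathbb R\cup\{+\infty\}$ that is bounded below. Its perturbed minimal time function is
$$T^f(x):=\inf\{t+f(y):\ t\ge0,\ y\in e^{tA}x+R(t)\}. \tag{1.2}$$
Let $E(f)$ be the set of $x$ at which this infimum is finite and attained. We call (1.1) *densely solvable* if $E(f)$ is dense in $\operatorname{dom}T^f=\{T^f<\infty\}$ for every cost $f$.

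For the indicator function $f=I_S$ of a closed set $S$, we get the minimal time $T_S$ needed to reach $S$. For $A=0$ we have $R(t)=tU$, and $T^f$ is the function of Zhang, He and Jiang [23]. If moreover $U$ is the unit ball, (1.2) is Baranger's perturbed optimization problem.

In infinite dimensions $f$ need not be weakly lower semicontinuous, so existence is the first difficulty. Stechkin [21] and Baranger [1] proved generic existence for nearest points and for the perturbed problem in uniformly convex spaces; see also [2, 9]. Lau [16] and Konyagin [15] showed that nearest points exist densely for all closed sets exactly when the space is reflexive with the Kadec property. Cobzaş [4] treated the perturbed problem in those spaces. Convex bodies with $0\in\operatorname{int}U$ were considered in [5, 7, 17], again without drift. The interior condition was removed from the subdifferential formulas in [14, 19, 20, 23], but those papers do not establish dense existence. For evolution equations, the standard existence arguments use a convex target or compactness; see [10].

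We determine which systems are densely solvable. **Throughout, one of the following is assumed:**

- **(H1)** $X$ is reflexive.
- **(H2)** $A$ generates a group and $U$ is weakly compact.
- **(H3)** $A=0$.

Write $\sigma_K$ for the support function of $K$ and $e^{tA^*}$ for the adjoint of $e^{tA}$. Call $\xi\in X^*$ *invariant* if $e^{tA^*}\xi=\xi$ for all $t\ge0$, and put
$$\mathcal N:=\{\xi\in X^*:\ \xi\text{ is invariant and }\sigma_U(\xi)\le0\}.$$
These functionals cannot increase along any trajectory. The criterion is the following.

**(C)** *If $\tau>0$, $\zeta_k\in X^*$ and $r_k\in R(\tau)$ satisfy*
$$e^{\tau A^*}\zeta_k\to\xi\notin\mathcal N\ \text{ in norm},\qquad \sigma_{R(\tau)}(\zeta_k)-\langle\zeta_k,r_k\rangle\to0, \tag{1.3}$$
*then $(r_k)$ has a norm convergent subsequence.*

Here $r_k$ is the endpoint of a nearly extremal trajectory with terminal costate $\zeta_k$ and initial costate $e^{\tau A^*}\zeta_k$. The terminal costates may be unbounded.

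Our main result is that **(1.1) is densely solvable if and only if (C) holds** (Theorems 3.1 and 4.1). Case (H3) settles the question for the function of [23] in every Banach space. Unlike in Baranger's theorem, $E(f)$ can be both dense and meagre (Example 3.1), although it is always residual in a natural finer metric. Section 5 relates (C) to unique continuation and decides it for several equations.

The use of a subgradient to force compactness follows Lau [16] and Borwein and Fitzpatrick [3]. Targets built from a separated sequence go back to Konyagin [15]. Three further obstacles arise here: $T^f$ need not be semicontinuous, optimal controls need not obey the maximum principle [10], and the drift may carry a trajectory into such a target too early.

## 2 Preliminaries

We write $\mathbb B$ and $\mathbb B^*$ for the closed unit balls of $X$ and $X^*$. The Fréchet subdifferential of $g$ at a point $x$ where $g$ is finite is
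$$\partial^Fg(x):=\Big\{\xi\in X^*:\ \liminf_{v\to0}\frac{g(x+v)-g(x)-\langle\xi,v\rangle}{\|v\|}\ge0\Big\}.$$
We use the following known results.

- *Mean value theorem* ([22], [18, Theorem 3.49]). Let $g$ be proper and lower semicontinuous on a reflexive space, and finite at $a\ne b$. Then there are $c\in[a,b]$ with $g(c)\le\max\{g(a),g(b)\}$, points $x_k\to c$ with $g(x_k)\to g(c)$, and $\xi_k\in\partial^Fg(x_k)$ such that $\liminf\langle\xi_k,b-a\rangle\ge g(b)-g(a)$.
- *James' theorem* [13]. A bounded closed convex set on which every continuous linear functional attains its supremum is weakly compact.
- *Factorization* [6]. Every weakly compact subset of $X$ lies in $j(\mathbb B_Z)$ for some reflexive space $Z$ and some bounded linear injection $j:Z\to X$.
- *Diestel's theorem* [8]. If $K\subset X$ is weakly compact and convex, the $K$-valued functions form a weakly compact subset of $L^1(0,t;X)$.

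Thus $R(t)$ is weakly compact under (H1) or (H2), and it is closed and convex in all three cases. Also
$$R(t+h)=R(t)+e^{tA}R(h), \tag{2.1}$$
so $R$ is locally Lipschitz for the Hausdorff distance.

Let $\chi(D)$ be the infimum of the $\varepsilon>0$ such that finitely many balls of radius $\varepsilon$ cover $D$. Suppose nonempty sets $D_\delta$ decrease as $\delta\downarrow0$. Then $\chi(D_\delta)\to0$ if and only if every sequence $z_k\in D_{\delta_k}$ with $\delta_k\to0$ has a convergent subsequence.

Fix a cost $f$, and let $V$ be the lower semicontinuous envelope of $T^f$, so that $V\le T^f\le f$. Put $\Omega:=\{V<f\}$ and equip $\operatorname{dom}V$ with the metric
$$d_V(x,x'):=\|x-x'\|+|V(x)-V(x')|.$$
A *minimizing sequence* at $x\in\operatorname{dom}V$ is a sequence $(x_k,t_k,y_k)$ with
$$x_k\to x,\qquad y_k\in e^{t_kA}x_k+R(t_k),\qquad t_k+f(y_k)\to V(x).$$
Its times $t_k$ are bounded. Let $M_\delta(x)$ be the set of $y$ such that, for some $x'$ and $t$,
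$$\|x'-x\|<\delta,\qquad y\in e^{tA}x'+R(t),\qquad t+f(y)<V(x)+\delta.$$
Set $\alpha(x):=\inf_{\delta>0}\chi(M_\delta(x))$. Then $\alpha(x)=0$ exactly when $(y_k)$ has a convergent subsequence for every minimizing sequence at $x$.

**Proposition 2.1** *The following assertions hold.*

1. *If $x\in\operatorname{dom}V$, and $x\notin\Omega$ or $\alpha(x)=0$, then $x\in E(f)$.*
2. *Suppose each $x_0\in\Omega$ is the norm limit of points $x_n$ with $\limsup V(x_n)\le V(x_0)$ and $\alpha(x_n)\to0$. Then $E(f)$ contains a dense $G_\delta$ subset of $(\operatorname{dom}V,d_V)$.*

*Proof* (1) If $x\notin\Omega$, the pair $(0,x)$ is optimal. If $\alpha(x)=0$, take a minimizing sequence with $(t_k,y_k)\to(t,y)$. Then $y\in e^{tA}x+R(t)$ and $t+f(y)\le V(x)\le T^f(x)$.

(2) The graph of $V$ is its closed epigraph with the translates $\operatorname{epi}V+(0,1/n)$ removed. Hence $(\operatorname{dom}V,d_V)$ is completely metrizable. In this space $\Omega$ is open. Moreover $\alpha$ is upper semicontinuous, since $M_{\delta/2}(x')\subset M_\delta(x)$ when $d_V(x,x')<\delta/2$.

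By the hypothesis and the lower semicontinuity of $V$, each open set $\Omega\cap\{\alpha<1/n\}$ is $d_V$-dense in $\Omega$. By Baire's theorem, $(\Omega\cap\{\alpha=0\})\cup(\operatorname{dom}V\setminus\Omega)$ is a dense $G_\delta$ set. □

**Proposition 2.2** *For $x_0\in\Omega$ and $\varepsilon>0$ there are points $a,b$ at distance less than $\varepsilon$ from $x_0$ such that*
$$V(a)<V(b)<V(x_0)+\varepsilon,\qquad \langle\xi,a-b\rangle\le0\quad\text{for all }\xi\in\mathcal N.$$

*Proof* Take a minimizing sequence at $x_0$. Then $V(x_k)\to V(x_0)$. Also $\liminf t_k>0$, since otherwise $y_k\to x_0$ along a subsequence and $f(x_0)\le V(x_0)$.

Let $0<h<\liminf t_k$. For large $k$, (2.1) gives $w_k\in e^{hA}x_k+R(h)$ from which $y_k$ is reached in time $t_k-h$. Hence $\limsup V(w_k)\le V(x_0)-h$, and $\langle\xi,w_k-x_k\rangle\le0$ for $\xi\in\mathcal N$. Take $a=w_k$ and $b=x_k$, with $h$ small and then $k$ large. □

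**Proposition 2.3** *Let $0<\ell\le\infty$, and suppose $t\mapsto e^{tA}$ is injective on $[0,\ell)$. Then $t\mapsto e^{tA}z$ is injective on $[0,\ell)$ for a dense set of $z\in X$.*

*Proof* First, let $g,g'$ be nonconstant continuous functions on a half-line with periods $p,p'$, and let $g+g'$ have a period $q$. Then $p/p'$ is rational. Otherwise $g(\cdot+q)-g=g'-g'(\cdot+q)$ has two incommensurable periods, so it is constant, and it is zero because $g$ is bounded. Then $q$ is a period of both functions, which forces one of them to be constant.

For $\beta>0$ and $0<\ell'<\ell$, the set
$$F:=\{z:\ e^{sA}z=e^{(s+p)A}z\text{ for some }s\ge0,\ p\ge\beta,\ s+p\le\ell'\}$$
is closed. By Baire's theorem it suffices to show that $F$ contains no ball $O$.

Suppose it does. For $z\in O$ the orbit $g_z(t)=e^{tA}z$ is periodic on $[\ell',\infty)$, and $g_z+g_{z'}=2g_{(z+z')/2}$. So there is $p_0>0$ such that all periods of the nonconstant $g_z$ lie in $p_0\mathbb Q$. For an eventually constant orbit we can decrease $p$ to a positive element of $p_0\mathbb Q$. In either case we can increase $s$ slightly to a rational number.

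Thus $O$ is covered by the countably many kernels of $e^{(s+p)A}-e^{sA}$ with $0\le s\in\mathbb Q$, $0<p\in p_0\mathbb Q$ and $s+p<\ell$. These are proper closed subspaces, which contradicts Baire's theorem. □

## 3 Fréchet subgradients and existence of optimal trajectories

**Theorem 3.1** *Assume one of* (H1)–(H3) *and condition* (C). *For every cost $f$ the following assertions hold.*

1. *If $X$ is reflexive, $-\xi\in\partial^FV(x)$ and $\xi\notin\mathcal N$, then $\alpha(x)=0$, and so $x\in E(f)$.*
2. *$E(f)$ contains a dense $G_\delta$ subset of $(\operatorname{dom}V,d_V)$. In particular it is norm dense in $\operatorname{dom}T^f$, and it is residual in $X$ if $T^f$ is finite and continuous.*

*Proof* (1) Let $(x_k,t_k,y_k)$ be a minimizing sequence at $x$. We may assume that $t_k\to\tau\ge0$. Put
$$r_k:=y_k-e^{t_kA}x_k,\qquad C_k:=\{z\in X:\ r_k+e^{t_kA}z\in R(t_k)\}.$$
The set $C_k$ is convex and contains $0$. For $z\in C_k$, the point $y_k$ is reached from $x_k-z$ at time $t_k$.

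Given $\varepsilon>0$, fix a sufficiently small $h\in(0,1)$. For large $k$ and all $z\in C_k\cap\mathbb B$,
$$t_k+f(y_k)\ge V(x_k-hz)\ge V(x)-\langle\xi,x_k-x\rangle+h\langle\xi,z\rangle-\varepsilon(\|x_k-x\|+h).$$
Hence $\limsup\sigma_{C_k\cap\mathbb B}(\xi)\le\varepsilon$. Since $\varepsilon$ is arbitrary, there are positive numbers $\eta_k\to0$ with
$$\sigma_{C_k\cap\mathbb B}(\xi)\le\eta_k. \tag{3.1}$$

We now produce costates by polarity, in the spirit of the calculus without qualification conditions of [12]. Let
$$P_k:=\{\zeta\in X^*:\ \sigma_{R(t_k)}(\zeta)-\langle\zeta,r_k\rangle\le1\},\qquad D_k:=e^{t_kA^*}P_k+\mathbb B^*.$$
The convex set $D_k$ contains both summands. If every element of $D_k$ is at most $1$ at a point $z$, then $z\in\mathbb B$, and $e^{t_kA}z\in R(t_k)-r_k$ by the bipolar theorem. Thus $z\in C_k\cap\mathbb B$.

By (3.1), $\xi/\eta_k$ lies in the bipolar of $D_k$. As $X$ is reflexive, this is the norm closure of $D_k$. So there are $\zeta_k\in X^*$ with
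$$\|e^{t_kA^*}\zeta_k-\xi\|\le2\eta_k,\qquad \sigma_{R(t_k)}(\zeta_k)-\langle\zeta_k,r_k\rangle\le\eta_k. \tag{3.2}$$

It remains to pass to a fixed time. The adjoint semigroup is strongly continuous and $\mathcal N$ is closed, so $e^{\theta A^*}\xi\notin\mathcal N$ for small $\theta>0$. For large $k$, let $\rho_k$ maximize $e^{t_kA^*}\zeta_k$ on $R(\tau+\theta-t_k)$, and put $r_k':=r_k+e^{t_kA}\rho_k$.

By (2.1) and (3.2), the pairs $(\zeta_k,r_k')$ satisfy (1.3) at time $\tau+\theta$, with limit $e^{\theta A^*}\xi$. Applying (C) to subsequences shows that $\{r_k'\}$ is relatively compact. Therefore $\chi(\{r_k\})\le\limsup\|e^{t_kA}\rho_k\|=O(\theta)$. Letting $\theta\downarrow0$, we see that $(r_k)$, and hence $(y_k)$, has a convergent subsequence.

(2) We verify the hypothesis of Proposition 2.1(2). Fix $x_0\in\Omega$ and $\varepsilon\in(0,1)$, and take $a,b$ from Proposition 2.2.

*Case* (H1). The mean value theorem gives $x$ and $-\xi\in\partial^FV(x)$ with
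$$\|x-x_0\|<\varepsilon,\qquad V(x)<V(x_0)+\varepsilon,\qquad\langle\xi,a-b\rangle>0.$$
Then $\xi\notin\mathcal N$, and $\alpha(x)=0$ by (1).

*Case* (H2). Now $V$ may have no Fréchet subgradients. We regularize it and differentiate along a reflexive space.

Put $t^*:=V(x_0)+2-\inf f$ and $Q(t):=e^{-tA}R(t)$. The elements of $Q(t)$ are the integrals $\int_0^te^{-sA}u(s)\,ds$ with $u(s)\in U$. By Diestel's theorem for $\operatorname{conv}(U\cup\{0\})$, the sets $Q(t)$ with $t\le t^*$ lie in one weakly compact set. Choose a reflexive space $Z$ and a bounded linear injection $j:Z\to X$ such that $j(\mathbb B_Z)$ contains these sets and $b-a$.

The functions $V_\lambda(x):=\inf_{x'}\{V(x')+\lambda\|x-x'\|\}$ are $\lambda$-Lipschitz and increase to $V$ as $\lambda\to\infty$. Fix $\lambda>t^*/\varepsilon$ with $V_\lambda(b)>V(a)\ge V_\lambda(a)$, and apply the mean value theorem to $z\mapsto V_\lambda(a+jz)$.

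Every Fréchet subgradient $z^*$ of this function satisfies $|\langle z^*,z\rangle|\le\lambda\|jz\|$. By the Hahn–Banach theorem, $z^*=-j^*\xi$ for some $\xi\in X^*$. We thus obtain $x\in X$ and $\xi\in X^*$ with
$$\|x-x_0\|<\varepsilon,\qquad V_\lambda(x)<V(x_0)+\varepsilon,\qquad\langle\xi,a-b\rangle>0,$$
and
$$V_\lambda(x-jz)\ge V_\lambda(x)+\langle\xi,jz\rangle-o(\|z\|_Z). \tag{3.3}$$
In particular $\xi\notin\mathcal N$.

Replacing $V$ by $T^f$ does not change $V_\lambda$. So $V_\lambda(x)$ is the infimum of
$$J(x',t,r):=\lambda\|x-x'\|+t+f\big(e^{tA}(x'+r)\big),\qquad r\in Q(t).$$
Let $J(x_k,t_k,r_k)\to V_\lambda(x)$. Then $t_k\le t^*$ for large $k$, and we may assume $t_k\to\tau$.

For $r\in Q(t_k)$ and $h\in(0,1)$, put $d:=h(r-r_k)\in 2h\,j(\mathbb B_Z)$. The triple $(x_k-d,t_k,r_k+d)$ shows that $V_\lambda(x-d)\le J(x_k,t_k,r_k)$. Comparing with (3.3), and letting first $k\to\infty$ and then $h\downarrow0$, gives
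$$\sigma_{Q(t_k)}(\xi)-\langle\xi,r_k\rangle\to0.$$
If $\tau=0$, then $r_k\to0$. If $\tau>0$, move $r_k$ by $o(1)$ into $Q(\tau)$ and apply (C) to $e^{\tau A}r_k$ with $\zeta_k=e^{-\tau A^*}\xi$. In both cases $(r_k)$ has a convergent subsequence.

Consequently there is $\delta\in(0,\varepsilon)$ such that
$$D:=\{r:\ r\in Q(t)\text{ and }J(x',t,r)<V_\lambda(x)+\delta\text{ for some }x',t\}$$
satisfies $\chi(D)<\varepsilon$. Choose $\bar x$ with $V(\bar x)+\lambda\|x-\bar x\|<V_\lambda(x)+\delta/2$. Then $V(\bar x)<V(x_0)+2\varepsilon$. Also $\lambda\|x-\bar x\|\le t^*$, so $\|\bar x-x_0\|<2\varepsilon$. If $(1+\lambda)\eta<\delta/2$, then
$$M_\eta(\bar x)\subset\bigcup_{0\le t\le t^*}e^{tA}(\bar x+\eta\mathbb B+D).$$
Orbit segments are compact, so $\alpha(\bar x)\le\varepsilon\sup_{0\le t\le t^*}\|e^{tA}\|$. Since $t^*$ does not depend on $\varepsilon$, the hypothesis of Proposition 2.1(2) follows.

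*Case* (H3). The set $U_0:=\{su:0\le s\le1,\ u\in U\}$ is bounded, closed and convex. If $\sigma_U(\xi)>0$, then $\xi$ attains its supremum on $U_0$ by (C). Otherwise it attains it at $0$. By James' theorem $U_0$ is weakly compact. Hence so is $U$, and (H2) holds. □

The function $T^f$ is finite and continuous if, for instance, $f$ is Lipschitz, or if $A=0$ and $0\in\operatorname{int}U$. In general the metric $d_V$ cannot be replaced by the norm.

*Example 3.1* Let $X=\ell_2\times\ell_2$, $A=0$ and
$$U:=\Big\{(u,z):\ \|z\|\le1,\quad 2^n|u(n)|+\frac{\|z\|^2}{2n}\le1\ \text{ for all }n\ge1\Big\}.$$
We show that (C) holds, and we find a closed set $S$ such that $T_S\le1$ everywhere and $E(I_S)$ is dense and meagre in $X$.

Let $(u_k,z_k)$ be a maximizing sequence in $U$ for a functional $(\xi',\xi'')\ne0$. The $u_k$ lie in a compact set. If $\xi''\neq0$, rotation invariance in $z$ gives $z_k-\|z_k\|\xi''/\|\xi''\|\to0$. If $\xi''=0$ and $\xi'(n)\ne0$, then $2^n|u_k(n)|\to1$, so $z_k\to0$. Thus (C) holds.

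Put $a_{k,n}:=2^{-n}(1+\frac1k)(1-\frac1{2n})$ and
$$S_k:=\{(s,z):\ s(n)\in2a_{k,n}\mathbb Z\text{ for all }n,\ z(k)\ge\tfrac12\},\qquad S:=\bigcup_kS_k.$$
The union is locally finite, so $S$ is closed. From any point $(x,x')$, the set $S_k$ is reached at time $1+1/k$ for all large $k$: round each $x(n)$ to the nearest lattice point, and use the $k$th unit vector as the second component of the control. Hence $T_S\le1$, and $E(I_S)$ is dense by Theorem 3.1.

On the other hand, the set
$$G_k:=\{x:\ \operatorname{dist}(x(n),2a_{k,n}\mathbb Z)>2^{-n}\text{ for some }n\}$$
is open and dense, because $2^{-n}<a_{k,n}\to0$ for large $n$. From $G_k\times\ell_2$ it takes time greater than $1$ to reach $S_k$. So no point of the residual set $\bigcap_kG_k\times\ell_2$ belongs to $E(I_S)$.

## 4 Targets without optimal trajectories

**Theorem 4.1** *Assume one of* (H1)–(H3), *and suppose that* (C) *fails. Then there are a bounded closed set $S$ and a nonempty open set $O$ such that $T_S(x)$ is finite and not attained for every $x\in O$.*

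*Proof* First assume (H3). Then there are $\xi\in X^*$, $\rho>0$ and $u_k\in U$ with $\langle\xi,u_k\rangle\to\sigma_U(\xi)=1$ and $\|u_k-u_i\|\ge3\rho$ for $k\ne i$. The set
$$S:=\bigcup_k\{y\in u_k+\rho\mathbb B:\ \langle\xi,y\rangle\ge1+1/k\}$$
is bounded and closed. Every arrival time from $x$ exceeds $1-\langle\xi,x\rangle$. For $x$ near $0$ and $k$ large, the control $u_k$ reaches $S$ at time $(1+1/k-\langle\xi,x\rangle)/\langle\xi,u_k\rangle$. These times tend to $1-\langle\xi,x\rangle$, which proves this case.

Now assume (H1) or (H2). Let $\tau,\zeta_k,r_k,\xi$ satisfy (1.3), with $\{r_k\}$ not relatively compact. Let $\ell\in[0,\infty]$ be maximal such that $t\mapsto e^{tA}$ is injective on $[0,\ell)$.

*Step 1. If $\xi$ is not invariant, we may assume that $\tau<\ell$.*

Suppose $\ell\le\tau$. There are $s_i\ge0$ and $p_i>0$ with $s_i+p_i<\ell+1/i$ and $e^{s_iA}=e^{(s_i+p_i)A}$. Pass to a subsequence with $(s_i,p_i)\to(s,p)$. If $p=0$, the semigroup is constant on $[s,\infty)$, and (1.3) makes $\xi$ invariant. Hence $p>0$, $s<\ell$, and the semigroup is $p$-periodic on $[s,\infty)$.

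Choose $0=\tau_0<\tau_1<\dots<\tau_N=\tau$ with $\tau_1>s$ and all steps less than $\ell$. For $i\ge1$ and a large integer $n$, the sequence
$$e^{\tau_iA^*}\zeta_k=e^{(\tau_i+np-\tau)A^*}e^{\tau A^*}\zeta_k$$
converges to some $\xi^i$. Since $e^{(\tau-\tau_i)A^*}\xi^i=\xi$, the limit $\xi^i$ is not invariant.

By (2.1), $r_k=\sum_{i=1}^N e^{\tau_{i-1}A}r_k^i$ with $r_k^i\in R(\tau_i-\tau_{i-1})$. The difference in (1.3) is the sum of the corresponding nonnegative differences for the pairs $(e^{\tau_{i-1}A^*}\zeta_k,r_k^i)$. So these pairs satisfy (1.3) at time $\tau_i-\tau_{i-1}$, with limit $\xi^i$. For some $i$ the set $\{r_k^i\}_k$ is not relatively compact, and we use these data instead.

*Step 2. Choice of an initial state.*

Passing to a subsequence, assume that $\|r_k-r_i\|\ge3\rho>0$ for $k\ne i$. Put
$$\Gamma:=2\rho+2\sup\{\|r\|:r\in R(t),\ t\le\tau\},\qquad m(h,x):=\langle\xi,e^{hA}x\rangle+\sigma_{R(h)}(\xi).$$
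The continuous function $m(h,x)$ is the largest value of $\xi$ reachable from $x$ at time $h$. Given $h_+>0$, choose a control $\bar u$ that maximizes $\xi$ on $R(h_+)$, and set
$$w(h,x):=e^{hA}x+\int_0^he^{sA}\bar u(s)\,ds,\qquad0\le h\le h_+.$$
By (2.1), $\langle\xi,w(h,x)\rangle=m(h,x)$.

We claim that there are $x_0\in X$ and $0<h_-<h_+$ such that
$$\max_{0\le h\le h_-}m(h,x_0)<m(h_+,x_0), \tag{4.1}$$
$$\|e^{\tau A}w(h,x_0)-e^{tA}x_0\|>\Gamma\quad\text{for }h\in[h_-,h_+],\ t\in[0,\tau]. \tag{4.2}$$

If $\xi$ is invariant, then $\sigma_U(\xi)>0$ and $\langle\xi,e^{\tau A}w(h,0)\rangle=m(h,0)=h\sigma_U(\xi)$. Take $x_0=0$, $h_->\Gamma\|\xi\|/\sigma_U(\xi)$ and $h_+=h_-+1$.

If $\xi$ is not invariant, choose $h_+\in(0,\ell-\tau)$ with $e^{h_+A^*}\xi\ne\xi$. By Proposition 2.3 there is $z$ whose orbit is injective on $[0,\ell)$ and which satisfies $\langle\xi,e^{h_+A}z\rangle>\langle\xi,z\rangle$. Choose $h_-\in(0,h_+)$ with
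$$\max_{0\le h\le h_-}\langle\xi,e^{hA}z\rangle<\langle\xi,e^{h_+A}z\rangle.$$
The arcs of this orbit over $[0,\tau]$ and $[\tau+h_-,\tau+h_+]$ are compact and disjoint. The control terms in $m$ and $w$ do not depend on the initial state. Hence $x_0=\lambda z$ satisfies (4.1) and (4.2) for large $\lambda$.

*Step 3. The target.*

Take $c$ strictly between the two sides of (4.1). Let $O$ be a bounded open neighbourhood of $x_0$ such that, for $x\in O$,
$$\max_{0\le h\le h_-}m(h,x)<c<m(h_+,x),\qquad \sup_{0\le t\le\tau+h_+}\|e^{tA}(x-x_0)\|\le\rho.$$
Let $L$ bound the norms of all states reachable from $O$ within time $h_+$. Put $\xi_k:=e^{\tau A^*}\zeta_k$ and $\delta_k:=L\|\xi_k-\xi\|+1/k$. With the compact set $K:=\{e^{\tau A}w(h,x_0):h_-\le h\le h_+\}$, define
$$S_k:=\{y\in r_k+K+\rho\mathbb B:\ \langle\zeta_k,y\rangle\ge\sigma_{R(\tau)}(\zeta_k)+c+\delta_k\},\qquad S:=\bigcup_kS_k.$$
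Each $S_k$ is closed. Since $K$ is compact and the $r_k$ are $3\rho$-separated, no sequence taken from distinct sets $S_k$ converges. Thus $S$ is closed, and it is bounded.

Fix $x\in O$ and let $I:=\{h\in[0,h_+]:m(h,x)>c\}$. This set is nonempty, relatively open and contained in $(h_-,h_+]$, so it has no least element. It suffices to show that the times $t\le\tau+h_+$ at which $S$ can be reached from $x$ are exactly those in $\tau+I$.

Let $h\in I$. The point $y_k:=e^{\tau A}w(h,x)+r_k$ is reached at time $\tau+h$ and lies in $r_k+K+\rho\mathbb B$. By (1.3),
$$\langle\zeta_k,y_k\rangle-\sigma_{R(\tau)}(\zeta_k)\to m(h,x)>c.$$
Hence $y_k\in S_k$ for large $k$.

Conversely, let $y\in S_k$ be reached at a time $t\le\tau+h_+$. If $t\le\tau$, then $\operatorname{dist}(e^{tA}x_0,K)\le\Gamma$, contrary to (4.2). So $t=\tau+h$ with $h>0$, and $y=e^{\tau A}w+r$, where $r\in R(\tau)$ and $w\in e^{hA}x+R(h)$. The inequality defining $S_k$ gives $\langle\xi_k,w\rangle\ge c+\delta_k$. Therefore $m(h,x)\ge\langle\xi,w\rangle>c$, that is, $h\in I$. □

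Theorems 3.1 and 4.1 together give the characterization.

**Corollary 4.1** *Under any of* (H1)–(H3), *the following are equivalent.*

1. *The system (1.1) is densely solvable.*
2. *$E(I_S)$ is dense in $\operatorname{dom}T_S$ for every nonempty bounded closed set $S$.*
3. *Condition* (C) *holds.*

Taking $A=0$, we obtain the answer for the function of [23].

**Corollary 4.2** *Let $X$ be any Banach space and $A=0$. Then (1.1) is densely solvable if and only if, for every $\xi\in X^*$ with $\sigma_U(\xi)>0$, every sequence $u_k\in U$ with $\langle\xi,u_k\rangle\to\sigma_U(\xi)$ has a convergent subsequence.*

For $U=\mathbb B$ this condition is the classical reformulation of reflexivity together with the sequential Kadec property. Since $T^f$ is then Lipschitz, we recover the theorems of Lau, Konyagin and Cobzaş.

## 5 Evolution equations in Hilbert spaces

Let $X$ and $Y$ be Hilbert spaces, let $B:Y\to X$ be bounded and linear, and let $U=B(\mathbb B_Y)$. Taking preimages of least norm, we can write (1.1) as
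$$\dot y=Ay+Bv,\qquad\|v(t)\|\le1. \tag{5.1}$$
Call (5.1) *normal* if, for every $\zeta\notin\mathcal N$, we have $B^*e^{sA^*}\zeta\ne0$ for almost every $s>0$. This unique continuation property is the one that makes extremal controls bang-bang.

**Theorem 5.1** *The following assertions hold.*

1. *If $A$ generates a group, then (5.1) is densely solvable if and only if it is normal or $R(1)$ is compact.*
2. *If $A$ is self-adjoint and $B$ is the identity, then (5.1) is densely solvable.*

*Proof* Let $q(s):=B^*e^{sA^*}\zeta$ and $r=\int_0^\tau e^{sA}Bv(s)\,ds$. Then
$$\sigma_{R(\tau)}(\zeta)-\langle\zeta,r\rangle=\int_0^\tau\big(\|q\|-\langle q,v\rangle\big)\,ds\ge\frac12\int_{[0,\tau]\cap\{q\ne0\}}\|q\|\,\Big\|v-\frac q{\|q\|}\Big\|^2ds. \tag{5.2}$$

(1) For a group, (1.3) says that $\zeta_k\to\zeta\notin\mathcal N$ and that $(r_k)$ is a maximizing sequence for $\zeta$ on $R(\tau)$. If the system is normal, the corresponding controls converge in measure by (5.2), so $(r_k)$ converges. If $R(1)$ is compact, then so is every $R(\tau)$, by (2.1) and $0\in U$. In both cases (C) holds.

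Conversely, suppose that (C) holds and that $Z:=\{s\in[0,\tau]:q(s)=0\}$ has positive measure for some $\zeta\notin\mathcal N$ and $\tau>0$. Every control equal to $q/\|q\|$ outside $Z$ maximizes $\zeta$. By (C), the set
$$K:=\Big\{\int_Ze^{sA}Bv(s)\,ds:\ \|v(s)\|\le1\Big\}$$
is relatively compact. At a density point $a\in(0,\tau)$ of $Z$ we have $e^{aA}R(h)\subset K+o(h)\mathbb B$. Since $e^{aA}$ is invertible, $\chi(R(h))=o(h)$. By (2.1),
$$\chi(R(1))\le n\,\chi(R(1/n))\sup_{0\le t\le1}\|e^{tA}\|\to0.$$
So the closed set $R(1)$ is compact.

(2) Assume (1.3) and put $q_k(s):=e^{sA}\zeta_k$. Since $q_k(\tau)\to\xi\ne0$, there is $c>0$ with $\|q_k(s)\|\ge c$ on $[0,\tau]$ for large $k$. By (5.2),
$$r_k=\int_0^\tau\|q_k(s)\|^{-1}e^{2sA}\zeta_k\,ds+o(1).$$
For $\Lambda>0$, let $P$ be the spectral projection of $A$ for $[-\Lambda,\infty)$. The operator $e^{\tau A}$ is invertible on the range of $P$, so $P\zeta_k$ converges to some $\zeta$.

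Up to $o(1)$, the vector $Pr_k$ therefore lies in $\tau/c$ times the closed convex hull of $\{0\}\cup\{e^{2sA}\zeta:0\le s\le\tau\}$. This hull is compact. Also $\|r_k-Pr_k\|\le\int_0^\tau e^{-\Lambda s}ds\le1/\Lambda$. Letting $\Lambda\to\infty$ proves (C). □

In the next statement, $G\subset\mathbb R^d$ is open and connected, $\Delta$ is the Dirichlet Laplacian, and the controls satisfy $\|v(t)\|_{L^2}\le1$. Complex spaces are regarded as real ones.

**Corollary 5.1** *The following assertions hold.*

1. *The Schrödinger equation $iy_t+\Delta y=1_\omega v$ in $L^2(G)$ is densely solvable for every $\omega\subset G$ of positive measure.*
2. *Let $G$ be bounded, and let $\omega\subset G$ be open, nonempty and not dense. Then the wave equation $y_{tt}-\Delta y=1_\omega v$ in $H_0^1(G)\times L^2(G)$ is not densely solvable.*
3. *The heat equation $y_t-\Delta y=v$ in $L^2(G)$ is densely solvable, also when $G$ is unbounded.*
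4. *The transport equation $y_t+y_x=v$, $y(t,0)=0$, in $L^2(0,\infty)$ is not densely solvable.*

*Proof* (1) We use an analyticity argument familiar from quantum mechanics [11]. The function $s\mapsto1_\omega e^{-is\Delta}\zeta$ is bounded and holomorphic in the upper half-plane, and continuous up to the real line. If it vanishes on a set of positive measure in that line, it vanishes identically by the boundary uniqueness theorem.

Taking $s=i$ then shows that $e^{\Delta}\zeta=0$ on $\omega$. This function is real analytic in $G$, so it is zero, and $\zeta=0$. Thus the system is normal.

(2) For the energy norm the generator is skew-adjoint and injective. Hence $\mathcal N=\{0\}$, and
$$B^*e^{sA^*}(0,g)=1_\omega\cos(s\sqrt{-\Delta})\,g.$$
If $g\ne0$ has compact support in $G\setminus\overline\omega$, this vanishes for small $s$ by finite speed of propagation. So the system is not normal.

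Next let $(g_k)$ be orthonormal and supported in a fixed closed ball inside $\omega$. For a fixed small $h>0$,
$$\sigma_{R(h)}\big((0,g_k)\big)\ge\int_0^h\|\cos(s\sqrt{-\Delta})g_k\|^2ds\to\frac h2,$$
because the component of $g_k$ along each eigenfunction tends to zero. As $(0,g_k)$ is weakly null, $R(h)$ is not compact. Neither is $R(1)\supset R(h)$, and Theorem 5.1(1) applies.

(3) This is a case of Theorem 5.1(2).

(4) Here $e^{sA}$ is the right shift, $e^{sA^*}$ is the left shift, and $\mathcal N=\{0\}$. Take $\tau=1$ and $\zeta_k=g_k+1_{(1,2)}$, where the $g_k$ are the Rademacher functions on $(0,1)$. Then $e^{A^*}\zeta_k=1_{(0,1)}$ and $\|e^{sA^*}\zeta_k\|^2=2-s$ for $0\le s\le1$. By (5.2), the maximizer of $\zeta_k$ on $R(1)$ is
$$r_k(x)=\zeta_k(x)\int_0^{\min\{x,1\}}(2-s)^{-1/2}ds.$$
This sequence has no convergent subsequence, so (C) fails. □

The last example shows that an isometric drift can destroy the conclusion of Stechkin's and Baranger's theorems, even when $U$ is the unit ball of a Hilbert space.
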